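\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\p}{\mathcal P}
\newcommand{\T}{\mathcal T}
\newcommand{\U}{\mathcal U}
\newcommand{\Ss}{\mathcal S}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\eml}{\mathrm{err}_{\mathrm{ML}}}
\newcommand{\eopt}{\mathrm{err}_{*}}

\title[Consistency of maximum likelihood supertrees]{Sharp conditions for the
consistency of maximum likelihood supertrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Steel and Rodrigo proved that maximum likelihood (ML) supertrees are
statistically consistent under an exponential model of error, provided that
the taxon set is fixed, every four taxa occur together in a positive
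proportion of the input trees, and the quality of these trees is bounded
below. We remove all three assumptions. Each input tree receives a weight
that measures its information, and $L$ denotes the least total weight of the
input trees that meet all blocks of a partition of the $n$ taxa into four
blocks. For any tree metric, and input trees of any size, we show that ML
fails with probability at most $Cne^{-L}$, where $C$ is an absolute constant.
This is best possible up to the value of $C$. We also obtain necessary and
sufficient conditions for consistency in two settings: a fixed taxon set with
arbitrary input trees, and a growing taxon set with an arbitrary pattern of
input quartets or rooted triples. The upper bound extends to species trees
inferred from gene trees.
\end{abstract}

\maketitle

\section{Introduction}

A supertree is most useful when there are many taxa and each input tree
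contains few of them. The input trees then vary in reliability, and most
small groups of taxa are seen together rarely or never. How much overlap, and
of what quality, is needed for the supertree to be correct?

\citet{SR} gave a statistical answer. They modelled each input tree as a
noisy copy of a subtree of the true tree, with a probability that decays
exponentially in the distance between the two. Their main result (Theorem~3.1
of the arXiv version) says that the maximum likelihood (ML) supertree
converges to the true tree under three assumptions. The taxon set stays
fixed, the decay rates stay bounded away from zero, and every set of four
taxa lies in a positive proportion of the input trees (the `covering
property'). No rate of convergence is given, so the theorem does not say how
the data must grow with the number $n$ of taxa.

Later work has treated several neighbouring questions. \citet{BS} pointed out
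that the normalising constant of the model depends on tree shape, and
computed it for the Robinson--Foulds metric. For input trees without error,
\citet{SS} showed that the taxon sets determine every tree precisely when,
for each partition of the taxa into four blocks, some taxon set meets all
four. Reconstruction from a complete set of noisy quartets was studied by
\citet{Wu}. For uniformly sampled noisy quartets, \citet{ACLM} showed that
$O(n)$ samples give an approximately correct tree, whereas exact recovery
requires $\Omega(n^3)$ non-adaptive samples \citep[see also][]{EK}. Under the
coalescent model there are sample size bounds for complete gene trees
\citep{SRM}, and consistency results for randomly missing taxa \citep{Nute}.
We know of no earlier threshold for exact recovery that allows errors, a
growing taxon set and an arbitrary pattern of coverage at the same time.

Here we show that a weighted form of the Steel--Sanderson condition provides
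one. If every four-way partition is met by input trees of total weight at
least $L$, then ML fails with probability $O(ne^{-L})$
(Theorem~\ref{main}), and no method has a better guarantee in terms of $n$
and $L$ (Theorem~\ref{lower}). For a fixed taxon set, we deduce a necessary
and sufficient condition that replaces the hypotheses of Steel and Rodrigo
(Corollary~\ref{fixed}). For quartets with bounded decay rates, we determine
the worst-case error probability of ML to within a constant factor for every
pattern of coverage, and show that it is optimal (Theorem~\ref{quartets}).

The main difficulty is that the true tree has $e^{\Theta(n\log n)}$
competitors, so a direct union bound needs $L$ to be of order $n\log n$. We
reduce this to $\log n$ by counting the competitors that the data can
scarcely distinguish from the truth. The count, given in the Appendix, plays
the role that the bound on near-minimum cuts \citep{KS} plays for graphs. The
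general strategy of combining such a count with Hellinger-type bounds was
used by \citet{CSG} for noisy measurements on the edges of a graph.

\subsection{Terminology}

Our notation is that of \citet{SR} and \citet{Sem}. All trees are
fully resolved and unrooted, $X$ is a set of $n\ge4$ taxa, and $\T|Y$ is the
restriction of $\T$ to $Y$. Rooted trees are covered by treating the root as
an extra taxon that belongs to every input tree; rooted triples then become
quartets.

A \emph{side} of a tree is either part of one of its splits. Two splits are
\emph{incompatible} if each part of one meets each part of the other. A split
is absent from a tree exactly when it is incompatible with a split of that
tree. We write $r(\T,\T')$ for the number of splits of $\T$ that are absent
from $\T'$. This is half the Robinson--Foulds distance, and so is symmetric.
A \emph{four-way partition} is a partition into four nonempty blocks, and a
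set \emph{crosses} it if it meets every block.

A \emph{patch} of $\T$ is a connected set $K$ of $j\ge2$ interior vertices.
Deleting $K$ leaves $j+2$ components, whose taxon sets are the
\emph{branches} of $K$. Shrinking each component to a leaf gives a tree
$\T^K$ on the set of branches. To \emph{rearrange} $K$ is to replace $\T^K$
by another tree on the same branches. This leaves $\T|Y$ unchanged if $Y$
meets at most three branches of $K$. It also preserves the branches of every
patch disjoint from $K$, so disjoint patches can be rearranged independently.

The ends of an interior edge $f$ form a patch. Its branches form a four-way
partition $\pi(\T,f)$, and its two rearrangements are the nearest-neighbour
interchanges (NNIs) \emph{across} that partition. Every four-way partition of
$X$ equals $\pi(\T,f)$ for some $\T$ and $f$.

Finally, suppose that $\T\ne\T_0$. The edges of $\T_0$ whose splits are
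absent from $\T$ form a forest, and the vertex sets of its components are
disjoint patches. We say that $\T$ \emph{differs from $\T_0$ in} these
patches. Contracting them gives a tree that $\T$ refines. Thus $\T$ is
obtained from $\T_0$ by rearranging each such patch $K$ into a tree that
shares no nontrivial split with $\T_0^K$.

\section{The exponential model and the weight of an input tree}

Let $d$ be any metric on trees with a common leaf set, scaled so that
distinct trees are at distance at least $1$. A \emph{design} consists of $d$,
subsets $X_1,\dots,X_k$ of $X$ with $|X_i|\ge4$, and rates
$\beta_1,\dots,\beta_k>0$. We put $s=\max_i|X_i|$. A tree $\T$ on $X$
generates a profile $\p=(\T_1,\dots,\T_k)$ of independent trees, in which
$\T_i$ equals a given tree $\U$ on $X_i$ with probability
\begin{equation}\label{model}
\PP_{\Ss}[\U]=\frac{\exp(-\beta_i d(\U,\Ss))}{Z_{\Ss}},
\qquad\text{where } \Ss=\T|X_i.
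\end{equation}
Here $Z_{\Ss}\ge1$ is the normalising constant. An \emph{ML supertree}
maximises the probability $\PP_{\T}[\p]$ of the profile. Following
\citet{BS}, we retain the constants $Z_{\Ss}$ in this likelihood; the effect
of dropping them is considered in Section~\ref{tech}.

The information in $\T_i$ for telling two trees $\Ss,\Ss'$ on $X_i$ apart can
be measured by the Bhattacharyya distance
$$B_i(\Ss,\Ss')=-\log\sum_{\U}\sqrt{\PP_{\Ss}[\U]\,\PP_{\Ss'}[\U]}.$$
The \emph{weight} of the $i$th input tree is its least information per split:
$$w_i=\min_{\Ss\ne\Ss'}\frac{B_i(\Ss,\Ss')}{r(\Ss,\Ss')}.$$
For example, call a design a \emph{quartet design} if $s=4$ and distinct
quartet trees are at distance $1$. In that case
\begin{equation}\label{wq}
e^{-w_i}=\frac{2e^{-\beta_i/2}+e^{-\beta_i}}{1+2e^{-\beta_i}},
\end{equation}
so $w_i$ increases continuously from $0$ to $\infty$ with $\beta_i$, and
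$w_i=\beta_i^2/12+O(\beta_i^3)$ for small $\beta_i$. Input trees of any
bounded size behave similarly.

\begin{proposition}\label{weights}
Let $g(\beta)=\min\{\beta,\beta^2\}$. There is a constant $c_s>0$, depending
only on $s$, such that $w_i\ge c_s\,g(\beta_i)$. If $d\le\Delta$ for trees on
$X_i$, then $w_i\le B_i(\Ss,\Ss')\le\Delta^2g(\beta_i)$ for all
$\Ss\ne\Ss'$.
\end{proposition}

\begin{proof}
Write $\beta=\beta_i$ and $B=B_i(\Ss,\Ss')$. There are at most $b=(2s-5)!!$
trees on $X_i$. We may assume that $Z_{\Ss}\le Z_{\Ss'}$. Then
$\PP_{\Ss}[\Ss]\ge1/b$ and $\PP_{\Ss'}[\Ss]\le e^{-\beta}\PP_{\Ss}[\Ss]$, so
$$B\ge1-e^{-B}=\frac12\sum_{\U}\Big(\sqrt{\PP_{\Ss}[\U]}-
\sqrt{\PP_{\Ss'}[\U]}\Big)^2\ge\frac{(1-e^{-\beta/2})^2}{2b}.$$
The triangle inequality also gives $e^{-B}\le be^{-\beta/2}$. Use the first
bound for $\beta\le4\log b$, and the second, which gives $B\ge\beta/4$,
otherwise. Since $r(\Ss,\Ss')\le s$, the lower bound on $w_i$ follows.

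For the upper bound, let
$$\psi(t)=\log\sum_{\U}\exp\big(-\beta(1-t)d(\U,\Ss)-\beta t\,d(\U,\Ss')\big),$$
so that $B=\frac12(\psi(0)+\psi(1))-\psi(\frac12)$. Now $\psi'(t)$ and
$\psi''(t)$ are the mean and variance of a random variable that is bounded in
absolute value by $\beta\Delta$. Hence
$B\le\min\{\beta\Delta/2,\ \beta^2\Delta^2/8\}\le\Delta^2g(\beta)$.
\end{proof}

\section{Statistical consistency of ML supertrees for any number of taxa}

Let $\eml$ be the largest probability, over all generating trees $\T_0$, that
$\T_0$ fails to be the unique ML supertree. We say that ML is
\emph{consistent} along a sequence of designs if $\eml\to0$. The taxon set,
the subsets, the rates and the metric may all change along the sequence.

For a four-way partition $\pi$ of $X$, let $W(\pi)$ be the sum of the weights
$w_i$ over those $i$ for which $X_i$ crosses $\pi$. For $t>0$, define
\begin{equation}\label{LPhi}
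L=\min_\pi W(\pi),\qquad
\Phi(t)=\max_{\T}\sum_{f}\exp\big(-tW(\pi(\T,f))\big),
\end{equation}
where $f$ ranges over the $n-3$ interior edges of $\T$. Clearly
\begin{equation}\label{sandwich}
e^{-tL}\le\Phi(t)\le ne^{-tL}.
\end{equation}
These quantities refer only to pairs of trees that are one NNI apart. Our
main result shows that they control errors of every kind.

\begin{theorem}\label{main}
For every design,
$$\eml\le5\,\Phi(1)+e^{35}se^{-L}.$$
In particular, there is an absolute constant $C$ such that
$$\eml\le Cne^{-L}\qquad\text{and}\qquad\eml\le Cs\,\Phi(1),$$
and ML is consistent whenever $L-\log n\to\infty$.
\end{theorem}

\begin{proof}
For trees $\T,\T'$ on $X$, put
\begin{equation}\label{D}
D(\T,\T')=\sum_{i=1}^kw_i\,r(\T|X_i,\T'|X_i).
\end{equation}
If $\T_0$ generates the profile, then the probability that $\T$ has at least
the likelihood of $\T_0$ is at most
\begin{equation}\label{bhat}
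\sum_{\p}\sqrt{\PP_{\T_0}[\p]\,\PP_{\T}[\p]}
=\exp\Big(-\sum_iB_i(\T_0|X_i,\T|X_i)\Big)\le e^{-D(\T_0,\T)}.
\end{equation}
If $L<\log s+35$, the first bound in the theorem exceeds $1$. Otherwise we
sum (\ref{bhat}) over $\T\ne\T_0$ and apply Proposition~\ref{count}(i) from
the Appendix. This gives
$$\eml\le\min\{1,\ e^{3\Phi(1)}-1\}\le\frac{3\Phi(1)}{\log2}\le5\,\Phi(1).$$
The remaining claims follow from (\ref{sandwich}) and $s\le n$.
\end{proof}

To compare this with the theorem of \citet{SR}, suppose that
$\beta_i\ge\delta$ for all $i$, and that every four taxa lie in at least
$\epsilon k$ of the sets $X_i$. Proposition~\ref{weights} gives
$L\ge c_sg(\delta)\epsilon k$, so
$$\eml\le Cn\exp(-c_s\,g(\delta)\,\epsilon k).$$
Their theorem is the case in which $n$, $\epsilon$ and $\delta$ are fixed.
Theorem~\ref{main} also applies when most sets of four taxa never occur
together. For instance, the quartets that contain one chosen taxon cross
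every four-way partition.

\section{When every supertree method is inconsistent}

Let $\eopt$ be the least worst-case error probability of any method,
possibly randomised, that knows the design and returns a tree. Thus
$\eopt\le\eml$. Define the \emph{overlap} of two trees to be
$\sum_{\p}\min\{\PP_{\T}[\p],\PP_{\T'}[\p]\}$. We first show that the
overlaps at different edges of a tree accumulate.

We use the following case of an inequality of \citet{Fin}. If events
$G_1,\dots,G_h$ are each determined by a subset of some independent random
variables, and each variable lies in at most $s$ of these subsets, then
$\PP(\bigcap_a G_a)\le\prod_a\PP(G_a)^{1/s}$.

\begin{proposition}\label{cube}
Suppose that, for each $\pi$, any two trees related by an NNI across $\pi$
have overlap at least $a(\pi)\ge0$. Then, for every tree $\T$ on $X$,
$$\eopt\ge\frac12\Big(1-\exp\Big(-\frac1{3s}\sum_fa(\pi(\T,f))\Big)\Big).$$
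\end{proposition}

\begin{proof}
Write $a_f=a(\pi(\T,f))$. The edges of $\T$ can be properly coloured with
three colours. So there is a set $M$ of pairwise disjoint interior edges for
which $A=\sum_{f\in M}a_f$ is at least $\frac13\sum_fa_f$. We may assume that
$A>0$. Fix one NNI at each $f\in M$. For $\omega\in\{0,1\}^M$, let
$\T_\omega$ result from performing those with $\omega_f=1$. Let $\omega^f$
denote $\omega$ with coordinate $f$ changed.

Choose $\omega$ uniformly at random and let $\T_\omega$ generate the profile.
The average error is minimised by the rule that returns the lexicographically
first $\omega$ of largest likelihood. Let $G_{\omega,f}$ be the event that
this rule ranks $\omega$ above $\omega^f$, and let $q(\omega,f)$ be the
probability of its complement under $\T_\omega$. Then
$q(\omega,f)+q(\omega^f,f)$ is the overlap of $\T_\omega$ and
$\T_{\omega^f}$, and so is at least $a_f$. Hence
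$$u_\omega=\sum_{f\in M}\min\{q(\omega,f),a_f\}$$
lies in $[0,A]$ and has average at least $A/2$.

The event $G_{\omega,f}$ depends only on those $\T_i$ for which $X_i$ crosses
$\pi(\T,f)$. For a given $i$ there are fewer than $s$ such $f$, since each is
an interior edge of $\T|X_i$. By Finner's inequality, the rule is correct
under $\T_\omega$ with probability at most
$\prod_f(1-q(\omega,f))^{1/s}\le e^{-u_\omega/s}$. By concavity,
$1-e^{-u_\omega/s}\ge(u_\omega/A)(1-e^{-A/s})$. Averaging over $\omega$ gives
the result.
\end{proof}

\begin{theorem}\label{lower}
\mbox{}
\begin{itemize}
\item[(i)] For every $n\ge4$ and every $L>0$, there is a quartet design with
these values of $n$ and $L$ for which
$$\eopt\ge\frac12\Big(1-\exp\Big(-\frac1{54}
\Big\lfloor\frac{n-1}3\Big\rfloor e^{-L}\Big)\Big).$$
\item[(ii)] For every design in which $d\le\Delta$ on each $X_i$,
$$\eopt\ge\frac12\Big(1-\exp\Big(-\frac{\Phi(\kappa)}{6s}\Big)\Big),
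\qquad\text{where }\kappa=2\Delta^2/c_s.$$
\end{itemize}
\end{theorem}

\begin{proof}
(i) Fix a taxon $\rho$. Use each quartet that contains $\rho$ twice, with the
rate $\beta$ for which the weight (\ref{wq}) is $L/2$. Then $W(\pi)\ge L$ for
all $\pi$. Equality holds if $\pi$ has three singleton blocks other than
$\{\rho\}$, since exactly two input trees cross such a partition.

Let $p=1/(1+2e^{-\beta})$ and $q=e^{-\beta}p$. Two trees related by an NNI
across such a partition induce different quartets $\Ss,\Ss'$ on the crossing
set. The outcomes $(\Ss,\Ss')$ and $(\Ss',\Ss)$ each have probability $pq$
under both trees, so the overlap is at least $2pq$. As
$e^{-L}=(2\sqrt{pq}+q)^2\le9pq$, we may take $a(\pi)=\frac29e^{-L}$ for these
partitions, and $a(\pi)=0$ for all others. Now apply Proposition~\ref{cube}
to a tree with $\lfloor(n-1)/3\rfloor$ disjoint sides of size three that
avoid $\rho$.

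(ii) By the Cauchy--Schwarz inequality, the overlap of $\T$ and $\T'$ is at
least $\frac12\big(\sum_{\p}\sqrt{\PP_{\T}[\p]\PP_{\T'}[\p]}\big)^2$. For an
NNI across $\pi$, only the sets that cross $\pi$ contribute to the exponent
in (\ref{bhat}). By Proposition~\ref{weights}, each contributes at most
$\Delta^2w_i/c_s$. So we may take $a(\pi)=\frac12e^{-\kappa W(\pi)}$.
\end{proof}

By Theorem~\ref{main} and part (i), the largest error over designs with given
$n$ and $L$ is of order exactly $\min\{1,ne^{-L}\}$, both for ML and for the
best method. Part (ii) concerns individual designs. When $s$ and $\Delta$ are
bounded, $\Phi(1)\to0$ is sufficient for consistency and $\Phi(\kappa)\to0$
is necessary, and these conditions differ only by a constant factor in the
weights.

In two cases we can close this gap. The first is the original setting of
\citet{SR}, where the criterion has the form familiar from the theorem of
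\citet{Kak} on product measures.

\begin{corollary}\label{fixed}
Fix $X$, $d$ and an infinite sequence $(X_1,\beta_1),(X_2,\beta_2),\dots$.
Then ML applied to the first $k$ input trees is consistent as $k\to\infty$ if
and only if
$$\sum_{i:\ X_i\text{ crosses }\pi}\beta_i^2=\infty
\quad\text{for every four-way partition $\pi$ of $X$.}$$
If this condition fails, then no method is consistent for all generating
trees.
\end{corollary}

\begin{proof}
Over any set of indices, $\sum\beta_i^2$ diverges exactly when
$\sum g(\beta_i)$ does. By Proposition~\ref{weights}, the condition is
therefore equivalent to $L\to\infty$. If it holds, apply Theorem~\ref{main}.
If it fails, then $L$ is bounded, and Theorem~\ref{lower}(ii) and
(\ref{sandwich}) keep $\eopt$ bounded away from zero.
\end{proof}

The second case allows the taxon set to grow. Put
$$\varphi(W)=\frac{e^{-W}}{\sqrt{1+W}},\qquad
\Psi=\max_{\T}\sum_f\varphi\big(W(\pi(\T,f))\big).$$

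\begin{theorem}\label{quartets}
For each $\beta^*>0$ there are constants $c',C'>0$ such that every quartet
design with all $\beta_i\le\beta^*$ satisfies
$$c'\min\{1,\Psi\}\le\eopt\le\eml\le C'\min\{1,\Psi\}.$$
Along any sequence of such designs, ML is consistent if $\Psi\to0$, and
otherwise no method is.
\end{theorem}

\begin{proof}
We write $\asymp$ for equality up to positive factors that depend only on
$\beta^*$. We claim that trees $\T,\T'$ related by an NNI across $\pi$ have
overlap $\asymp\varphi(W)$, where $W=W(\pi)$.

Let $\Lambda=\log(\PP_{\T}[\p]/\PP_{\T'}[\p])$. The overlap equals
$e^{-W}\EE e^{-|\Lambda|/2}$, where $\p$ has the probability distribution
$e^{W}\sqrt{\PP_{\T}[\p]\PP_{\T'}[\p]}$. Under this distribution $\Lambda$ is
a sum of independent symmetric terms, one for each $X_i$ that crosses $\pi$.
Such a term takes each of the values $\pm\beta_i$ with probability at least
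$\frac13$, and is zero otherwise. By Proposition~\ref{weights}, the variance
$v^2$ of $\Lambda$ satisfies $v^2\asymp W$.

If $v\le10\beta^*$, Jensen's inequality gives
$e^{-5\beta^*}\le\EE e^{-|\Lambda|/2}\le1$. Suppose that $v>10\beta^*$. By
the Berry--Esseen theorem, the distribution function of $\Lambda/v$ is within
$\beta^*/v$ of the standard normal one. Hence
$$\PP(|\Lambda|\le t)\le\frac{t+2\beta^*}{v}\quad(t\ge0),\qquad
\PP(|\Lambda|\le10\beta^*)\ge\frac{2\beta^*}{v}.$$
Since
$\EE e^{-|\Lambda|/2}=\frac12\int_0^\infty e^{-t/2}\PP(|\Lambda|\le t)\,dt$,
we obtain $\EE e^{-|\Lambda|/2}\asymp1/v$. This proves the claim, and the
lower bound follows from Proposition~\ref{cube}.

For the upper bound we may assume that $L\ge\log4+35$, since otherwise $\Psi$
is bounded below by a positive constant. Suppose that $\T$ differs from
$\T_0$ in the patches $K_1,\dots,K_h$. A quartet meets four branches of a
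patch only if both its interior vertices lie in that patch. So each quartet
is affected by at most one of the $h$ rearrangements. The likelihood ratio of
$\T$ to $\T_0$ is therefore the product of the ratios for the $h$ trees in
which only one of these rearrangements is made.

It follows that, if ML fails, some tree that differs from $\T_0$ in a single
patch is at least as likely as $\T_0$. For an NNI neighbour, the probability
of this is at most the overlap, so these trees contribute $O(\Psi)$ in total.
By (\ref{bhat}) and Proposition~\ref{count}(ii), larger patches contribute at
most $2e^{17.5}\Phi(3/2)$. Finally, $\Phi(3/2)\le\Psi$ because $1+W\le e^W$.
\end{proof}

As an example, suppose that every quartet is observed once, with a common
bounded rate $\beta=\beta(n)$ and weight $w$. Then $L=(n-3)w$, and this is
attained by the partitions with three singleton blocks. The tree used in
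Theorem~\ref{lower}(i) shows that $\Psi$ is of order $n\varphi(L)$. So ML is
consistent exactly when
$$\frac{n\beta^2}{12}-\log n+\frac12\log\log n\to\infty.$$

\section{Technical remarks}\label{tech}

\emph{Large input trees.}

\noindent Theorem~\ref{main} places no limit on $|X_i|$, but the constant in
Proposition~\ref{weights} deteriorates as $s$ grows. For the Robinson--Foulds
metric this reflects a real transition at $\beta_i=\log|X_i|+O(1)$, when the
metric is scaled to equal $r$. Above the transition an input tree has weight
bounded away from zero. Below it, even complete input trees are needed in
exponential numbers.

\begin{proposition}\label{large}
\mbox{}
\begin{itemize}
\item[(i)] If $d\ge r$, as for the Robinson--Foulds and NNI metrics, then
$w_i\ge\frac12\big(\beta_i-\log(24|X_i|)\big)$.
\item[(ii)] If $d=r$, $n$ is even, and $X_i=X$ and $\beta_i\le\log(n/20)$ for
all $i$, then $\eopt\ge\frac12(1-kne^{-n/5})$.
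\end{itemize}
\end{proposition}

\begin{proof}
If $h$ interior edges of a tree are contracted, and they form components with
$h_1,h_2,\dots$ edges, then the result has
$\prod_a(2h_a+1)!!\le(2h+1)!!$ resolutions \citep[cf.][]{BS}.

(i) Let $m=|X_i|$ and $\gamma=\log(6m)$. We may assume that
$\beta_i\ge\gamma$. At most $\binom{m-3}h(2h+1)!!\le(3m)^h$ trees $\U$ have
$r(\U,\Ss)=h$, so $\sum_{\U}e^{-\gamma d(\U,\Ss)}\le2$ for every $\Ss$. The
triangle and Cauchy--Schwarz inequalities now give
\begin{equation}\label{unnorm}
\sum_{\U}e^{-\beta_i(d(\U,\Ss)+d(\U,\Ss'))/2}
\le2e^{-(\beta_i-\gamma)r(\Ss,\Ss')/2}.
\end{equation}
The claim follows, since $Z_{\Ss},Z_{\Ss'}\ge1$ and $r(\Ss,\Ss')\ge1$ for
$\Ss\ne\Ss'$.

(ii) Write $n=2N+4$ and $\lambda=e^{\beta_i}$. Choose $\T$ to have an edge
with branches $A,\{x\},\{y\},A'$, where $|A|=|A'|=N+1$, and with split
$\sigma$ separating $A\cup\{x\}$ from $A'\cup\{y\}$. Let $\T'$ be obtained by
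exchanging $x$ and $y$. The two trees have equal normalising constants, and
$\sigma$ is the only split of $\T$ absent from $\T'$. Hence
$\PP_{\T}[\U]\le\PP_{\T'}[\U]$ unless $\U$ contains $\sigma$. The variation
distance between the two laws of $\T_i$ is thus at most the probability under
$\T$ that $\T_i$ contains $\sigma$.

Give a tree mass $\lambda^h$ if it shares $h$ nontrivial splits with $\T$.
The total mass is at least $(4N+3)!!\ge2^N((2N+1)!!)^2$. A tree that contains
$\sigma$ consists of two halves, each with $N$ interior edges. The choices
for each half have total mass at most
$$\sum_h\binom Nh\lambda^h(2(N-h)+1)!!
\le(2N+1)!!\Big(1+\frac{e\lambda}{2N}\Big)^N,$$
because the $h$ largest of the numbers $3,5,\dots,2N+1$ have product at least
$(2^NN!)^{h/N}\ge(2N/e)^h$. So the variation distance is at most
$\lambda2^{-N}e^{e\lambda}\le ne^{-n/5}$. For the whole profile it is at most
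$k$ times this, which gives the bound on $\eopt$.
\end{proof}

\emph{Weighted median supertrees.}

\noindent Dropping the normalising constants leads to the tree that minimises
$\sum_i\beta_id(\T_i,\T|X_i)$. Suppose that $d\ge r$, and that
$w_i'=\frac12(\beta_i-\log(24|X_i|))$ is nonnegative for all $i$. Then
Theorem~\ref{main} holds for this estimator too, with $w_i'$ in place of
$w_i$. To see this, apply Markov's inequality to
$$\exp\Big(\frac12\sum_i\beta_i\big(d(\T_i,\T_0|X_i)-d(\T_i,\T|X_i)\big)\Big).$$
The $i$th factor has mean $1$ if $\T|X_i=\T_0|X_i$. Otherwise, by
(\ref{unnorm}), it has mean at most $\exp(-w_i'r(\T_0|X_i,\T|X_i))$. This
replaces (\ref{bhat}), and the rest of the proof is unchanged.

\section{Species supertrees from incomplete gene trees}

\citet{SR} also considered gene trees that disagree with the species tree
through lineage sorting as well as estimation error. They proved consistency
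under the covering property and a condition called basic centrality. The
covering property can be replaced here too.

Consider any model whose only parameter is the species tree topology $\T$,
and under which the gene trees $\T_1,\dots,\T_k$ are independent. We use
\emph{basic centrality} in the following form: there are numbers $\eta_i>0$
such that, for every $\T$ and every four-element set $Y\subseteq X_i$,
$$\PP_{\T}(\T_i|Y=\T|Y)\ge(1+\eta_i)\,\PP_{\T}(\T_i|Y=\U)
\quad\text{for each }\U\ne\T|Y.$$

\begin{proposition}
Under basic centrality, the bounds of Theorem~\ref{main} hold for ML in this
model, with
$$w_i=\frac{\eta_i^2}{18(1+\eta_i)^2(|X_i|-3)}.$$
\end{proposition}

\begin{proof}
Suppose that $\T_0|X_i\ne\T|X_i$, and choose a four-element set
$Y\subseteq X_i$ on which the trees differ. Let
$\tau=\eta_i/(3(1+\eta_i))$. Under $\T_0$, the probability that
$\T_i|Y=\T_0|Y$ is at least $\frac13$, and so exceeds the probability that
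$\T_i|Y=\T|Y$ by at least $\tau$. Under $\T$ the reverse holds. The two laws
of $\T_i$ therefore have variation distance at least $\tau$. Their
Bhattacharyya distance is then at least
$-\frac12\log(1-\tau^2)\ge\tau^2/2\ge w_ir(\T_0|X_i,\T|X_i)$. So the left
side of (\ref{bhat}) is again at most $e^{-D(\T_0,\T)}$. This is the only
property of the model that was used in Theorem~\ref{main}.
\end{proof}

Thus, for gene trees of bounded size with $\eta_i$ bounded below, it is
enough that each four-way partition be crossed by a sufficiently large
constant multiple of $\log n$ genes.

\section{Discussion}

Without error, a pattern of taxon coverage determines every tree when each
four-way partition is crossed once. With error, it is enough that each be
crossed by weight slightly more than $\log n$, and in general this much is
needed. The weight may come from a few reliable trees or from many poor ones.
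For quartets, Theorem~\ref{quartets} shows further that the worst-case risk
is governed by single NNIs across the lightest partitions, which indicates
where extra data would help.

These results have limits. They concern the worst generating tree, and a
design may succeed for a particular tree even when $L=0$. The rates $\beta_i$
are assumed known, and we have not addressed how to compute an ML supertree.
The absolute constants have not been optimised and are too large for
numerical use. Finally, for growing taxon sets and input trees of bounded
size $s\ge5$, our necessary and sufficient conditions for an individual
design still differ by the factor $\kappa$. It would be interesting to extend
the exact criterion of Theorem~\ref{quartets} to that case.

\section{Appendix: Counting the trees close to a given tree}

This section is purely combinatorial. Let $X_1,\dots,X_k$ be subsets of $X$
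of size at most $s$, where $s\ge4$, and let $w_1,\dots,w_k$ be any
nonnegative numbers. Define $W$, $L$, $\Phi$ and $D$ as before, by
(\ref{LPhi}) and (\ref{D}). Sets with fewer than four elements are allowed
and contribute nothing.

\begin{proposition}\label{count}
Suppose that $L\ge\log s+35$, and let $\T_0$ be any tree on $X$.
\begin{itemize}
\item[(i)] We have $\sum_{\T\ne\T_0}e^{-D(\T_0,\T)}\le e^{3\Phi(1)}-1$.
\item[(ii)] The trees that differ from $\T_0$ in a single patch with at least
three vertices contribute at most $e^{17.5}\sqrt s\,\Phi(3/2)$ to this sum.
\end{itemize}
\end{proposition}

The proof applies two lemmas to each patch. The first says that a complete
rearrangement has a cost proportional to its size.

\begin{lemma}\label{far}
If trees $\T,\T'$ on $X$ share no nontrivial split, then
$D(\T,\T')\ge(n-2)L/2$.
\end{lemma}

\begin{proof}
Let $v$ be an interior vertex of $\T$. Colour the taxa with three colours,
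according to their component of $\T-v$. Let $A$ be a minimal side of $\T'$
that is not monochromatic; one exists, as the complement of a leaf is not
monochromatic. Then $A$ is the disjoint union of two sides $A_1,A_2$ of
$\T'$, and these are monochromatic with different colours. Let $A_3$ be the
whole of the third colour class, and let $A_4=X\setminus(A\cup A_3)$.

If $A_4$ were empty, all three colour classes would be sides of $\T'$. Since
$n\ge4$, one of them would give a common nontrivial split. So
$\pi_v=\{A_1,A_2,A_3,A_4\}$ is a four-way partition.

Suppose that $X_i$ crosses $\pi_v$, and choose $a_h\in A_h\cap X_i$ for
$h=1,\dots,4$. All three colours occur, so $v$ is an interior vertex of
$\T|X_i$. The taxon $a_4$ has the colour of $a_1$ or $a_2$, say $a_1$. One of
the edges of $\T|X_i$ at $v$ then separates $a_1,a_4$ from $a_2,a_3$. Its
split is absent from $\T'|X_i$, because the side $A$ separates $a_1,a_2$ from
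$a_3,a_4$.

Thus $X_i$ crosses $\pi_v$ only if $v$ is an end of one of
$r(\T|X_i,\T'|X_i)$ edges. Summing over the $n-2$ interior vertices gives
$(n-2)L\le\sum_vW(\pi_v)\le2D(\T,\T')$.
\end{proof}

The second lemma shows that only exponentially many trees have a cost of this
order, although the total number of trees is superexponential. As in the
proof of the theorem of \citet{SS}, we build trees by repeatedly merging
cherries.

\begin{lemma}\label{few}
If $L>0$, then every tree $\T$ on $X$ satisfies
$$\sum_{\T'}s^{-D(\T,\T')/L}\le24^{\,n-2},$$
where the sum is over all trees on $X$.
\end{lemma}

\begin{proof}
Consider a partition of $X$ into at least four blocks. For distinct blocks
$P$ and $Q$, let the \emph{cost} $c(P,Q)$ of merging them be the total weight
of the sets $X_i$ such that $X_i$ meets $P$, $Q$ and at least two other
blocks, and $(P\cup Q)\cap X_i$ is not a side of $\T|X_i$.

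\emph{Step 1: a block has few cheap partners.} Fix $P$ and distinct other
blocks $Q_1,\dots,Q_h$. Let $I$ be the set of $i$ for which $X_i$ meets $P$
and at least three other blocks. For $i\in I$, let $m_i$ be the number of
$Q_1,\dots,Q_h$ that $X_i$ meets, so that $m_i\le\min\{h,s\}$.

If $i\in I$ and $X_i$ meets both $Q_a$ and $Q_b$, where $a\ne b$, then
$(P\cup Q_a)\cap X_i$ and $(P\cup Q_b)\cap X_i$ define incompatible splits of
$X_i$. At most one of them is a side of $\T|X_i$. So $X_i$ contributes to at
least $m_i-1$ of the costs $c(P,Q_a)$. Also, the sets that cross the four-way
partition with blocks $P$, $Q_a$, $Q_b$ and the remainder of $X$ are exactly
those with $i\in I$ that meet $Q_a$ and $Q_b$. Summing over ordered pairs
$(a,b)$ gives $\sum_{i\in I}w_im_i(m_i-1)\ge h(h-1)L$. Therefore
$$\sum_{a=1}^hc(P,Q_a)\ge\sum_{i\in I}w_i\frac{m_i(m_i-1)}{\min\{h,s\}}
\ge\frac{h(h-1)L}{\min\{h,s\}}.$$
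It follows that the $h$th cheapest partner of $P$ costs at least
$(h-1)L/\min\{h,s\}$. Hence
\begin{equation}\label{six}
\sum_{Q\ne P}s^{-c(P,Q)/L}\le\sum_{h=1}^ss^{1/h-1}+\sum_{h>s}s^{-(h-1)/s}\le6.
\end{equation}
For the last inequality, the term $h=1$ equals $1$, and the terms with
$2\le h\le\sqrt s$ sum to at most $1$. Those with $\sqrt s<h\le s$ sum to at
most $s^{1/\sqrt s}\le e^{2/e}<2.1$, and those with $h>s$ to at most
$s/(s-1)\le4/3$.

\emph{Step 2: the costs of building $\T'$ sum to at most $D(\T,\T')$.} Start
with singleton blocks, and regard $\T'$ as a tree on the blocks. Merge the
two blocks of any cherry into a single leaf, and repeat until three blocks
remain. Every block is a side of $\T'$, and the $n-3$ merges determine $\T'$.

A merge of $P$ and $Q$ to whose cost $X_i$ contributes yields a split of
$\T'|X_i$, with side $(P\cup Q)\cap X_i$, that is absent from $\T|X_i$. Two
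such merges yield different splits. Indeed, the later side either strictly
contains the earlier one or is disjoint from it. Nor can the two sides be
complementary: after the later merge each lies within one block, while $X_i$
still meets at least three blocks. So $X_i$ contributes to at most
$r(\T|X_i,\T'|X_i)$ merges, as required.

\emph{Step 3: one block of each merge can be specified cheaply.} Initially,
mark the leaves that lie in cherries of $\T'$. At each stage, let $P$ be the
first marked block, with blocks ordered by their least element in a fixed
order on $X$. Merge $P$ with its partner $Q$, and mark the new block if it
lies in a cherry of the reduced tree. While at least four blocks remain, the
cherries are disjoint, a merge preserves the other cherries, and any new
cherry contains the new block. So every marked block has a unique partner and
every cherry contains a marked block. The procedure is therefore well
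defined.

The marks are recorded by a string of $n+(n-3)$ bits. Given this string and
the earlier partners, the current partition and the block $P$ are determined.
Thus $\T'$ is determined by the string and the sequence of partners. By
Step~2, $s^{-D(\T,\T')/L}$ is at most the product of $s^{-c(P,Q)/L}$ over the
merges. For each string, we sum this product over the partners, from the last
to the first, using (\ref{six}). The total is at most
$2^{2n-3}6^{n-3}\le24^{n-2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{count}]
For a patch $K$ of $\T_0$, let $X_i^K$ be the set of branches of $K$ that
$X_i$ meets, and give it weight $w_i$. Let $L_K$ and $D_K$ be the analogues
of $L$ and $D$ for this family. A four-way partition of the branches
corresponds to a four-way partition of $X$ of the same weight, so
$L_K\ge L$. Put
$$z_K=\sum_{\U}\exp\big(-D_K(\T_0^K,\U)\big),$$
where $\U$ ranges over the trees on the branches of $K$ that share no
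nontrivial split with $\T_0^K$.

Suppose that $\T$ differs from $\T_0$ in a family $\mathcal K$ of patches,
with $\T_0^K$ replaced by $\U_K$. Consider an edge of $\T_0^K|X_i^K$ whose
split is absent from $\U_K|X_i^K$, and hence incompatible with a split of
that tree. Replacing each branch by its intersection with $X_i$ turns these
into incompatible splits of $\T_0|X_i$ and $\T|X_i$. The edge is also an edge
of $\T_0|X_i$, with both ends in $K$, so disjoint patches give different
edges. Therefore
\begin{equation}\label{additive}
D(\T_0,\T)\ge\sum_{K\in\mathcal K}D_K(\T_0^K,\U_K).
\end{equation}
Since $\mathcal K$ and the trees $\U_K$ determine $\T$, we obtain
\begin{equation}\label{product}
\sum_{\T\ne\T_0}e^{-D(\T_0,\T)}\le\prod_K(1+z_K)-1
\le\exp\Big(\sum_Kz_K\Big)-1,
\end{equation}
where $K$ ranges over all patches of $\T_0$.

If $K$ consists of the ends of an edge $f$, then
$z_K=2\exp(-W(\pi(\T_0,f)))$. These patches contribute at most $2\Phi(1)$ to
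$\sum_Kz_K$.

Now let $|K|=j\ge3$. There are $j+2$ branches, and each $X_i^K$ has size at
most $s_K=\min\{s,j+2\}$. Note that $s_Ke^{-L_K}\le1$. By Lemma~\ref{far},
each exponent $y=D_K(\T_0^K,\U)$ in $z_K$ is at least $jL_K/2$, so
$$e^{-y}=s_K^{-y/L_K}\big(s_Ke^{-L_K}\big)^{y/L_K}
\le s_K^{-y/L_K}\big(s_Ke^{-L_K}\big)^{j/2}.$$
Put $\theta=(se^{-L})^{1/2}\le e^{-17.5}$. Summing over $\U$ by
Lemma~\ref{few} gives
\begin{equation}\label{zK}
z_K\le24^j\big(s_Ke^{-L_K}\big)^{j/2}
\le24^j(j+2)\sqrt s\;\theta^{j-3}e^{-3L_K/2}.
\end{equation}

It remains to sum over the patches of size $j$. Such a patch is the vertex
set of a closed walk of length $2(j-1)$ from any of its vertices. So each
vertex lies in at most $9^{j-1}$ of them, and each of them meets at most
$j9^{j-1}$, counting itself. By greedy colouring, they can be divided into at
most $j9^{j-1}$ classes of pairwise disjoint patches.

Within one class, replace each $\T_0^K$ by a tree with an interior edge whose
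four-way partition has weight $L_K$. As the patches are disjoint, this gives
a single tree on $X$ with a distinct edge of that weight for each $K$ in the
class. So the sum of $e^{-3L_K/2}$ over the class is at most $\Phi(3/2)$.
Using (\ref{zK}) and $j(j+2)\le3^j$, we find that
$$\sum_{|K|\ge3}z_K\le\sqrt s\,\Phi(3/2)\sum_{j\ge3}\frac{648^j}9\theta^{j-3}
=\frac{648^3\sqrt s\,\Phi(3/2)}{9(1-648\theta)}
\le e^{17.5}\sqrt s\,\Phi(3/2).$$
Together with (\ref{additive}), this proves (ii). Since
$\Phi(3/2)\le e^{-L/2}\Phi(1)$, the last expression is at most
$e^{17.5}\theta\,\Phi(1)\le\Phi(1)$. Hence $\sum_Kz_K\le3\Phi(1)$, and (i)
follows from (\ref{product}).
\end{proof}

\end{document}
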